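# A Short Proof of Asymptotic Optimality for the Empirical Bayes Distribution Function with Dirichlet Process Prior and Unequal Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Jung's theorem that the empirical Bayes estimate of a distribution function under a Dirichlet process prior $D(\alpha)$, with $\alpha(\mathbf R)$ estimated by analysis of variance, is asymptotically optimal when the sample sizes are bounded and at least two. Sorting the components by sample size reduces the problem to the law of large numbers for i.i.d. variables. The proof needs a finite second moment of $\alpha$ in place of a fourth. Unless $\alpha$ is concentrated at one point, it also gives almost sure convergence of the estimate of $\alpha(\mathbf R)$.

## 1. Introduction

In an empirical Bayes problem one decision problem recurs under a fixed unknown prior, and the earlier data are used to imitate the Bayes rule. We consider the case where the parameter is a distribution on the line, the prior is a Dirichlet process, and the sample size depends on the component.

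Let $\alpha$ be a finite nonzero Borel measure on $\mathbf R$, and write $a=\alpha(\mathbf R)$ and $F_0(t)=\alpha((-\infty,t])/a$. The components are independent pairs $(P_i,\underline X_i)$, $i\ge1$. Here $P_i$ has law $D(\alpha)$ and, given $P_i$, the vector $\underline X_i=(X_{i1},\dots,X_{ik_i})$ is a random sample from $P_i$ of nonrandom size $k_i\ge1$. Denote by $F_i$ the distribution function of $P_i$ and by $\hat F_i$ the empirical distribution function of $\underline X_i$. An estimate $G$ of $F_{n+1}$ incurs the loss $\int(G-F_{n+1})^2\,dw$, where $w$ is a finite measure.

Our theorems use only the two properties of the Dirichlet process that are needed to write down the Bayes rule (Ferguson, 1973):

$$EF_i(t)=F_0(t),\qquad \tilde F_i(t):=E[F_i(t)\mid\underline X_i]=\frac{aF_0(t)+k_i\hat F_i(t)}{a+k_i}. \tag{1.1}$$

Given an estimate $\hat a_n\ge0$ of $a$ computed from the first $n$ samples, the empirical Bayes rule is

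$$H_{n+1}(t)=\frac{\hat a_n\hat F_{0n}(t)+k_{n+1}\hat F_{n+1}(t)}{\hat a_n+k_{n+1}},\qquad \hat F_{0n}=\frac1n\sum_{i=1}^n\hat F_i. \tag{1.2}$$

**Definition 1.1.** The sequence $\{H_{n+1}\}$ is *asymptotically optimal (a.o.) at* $\alpha$ if its excess Bayes risk

$$r_n=E\int(H_{n+1}-F_{n+1})^2\,dw-E\int(\tilde F_{n+1}-F_{n+1})^2\,dw$$

tends to $0$.

For equal sample sizes, asymptotic optimality is due to Korwar and Hollander (1976) when $a$ is known and to Zehnwirth (1981) when $a$ is estimated from the $F$-ratio. The formulation with varying sample sizes is that of O'Bryan (1976). Related procedures were studied by Ghosh and Lahiri (1987), who work from linearity of the posterior mean, and by Ghosh, Lahiri and Tiwari (1989).

The result of Jung (1993) has two parts. Theorem 2.3 of that paper says that (1.2) is a.o. whenever $\hat a_n$ is consistent. Theorem 3.3 says that a modification of Zehnwirth's estimate is consistent, and is proved for $2\le k_i\le K$ and $\int x^4\,d\alpha<\infty$, with $F_0$ tacitly nondegenerate. Jung's proof, the only one we know for this estimate, goes through four lemmas. They use second moments of the beta distribution, Ferguson's theorems on random integrals, and a law of large numbers that requires bounded variances for the sums of squares.

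We prove both parts without these ingredients. Section 2 keeps the usual orthogonality identity, as Jung does, and replaces the moment calculations by a Lipschitz bound. Section 3 treats the components as finitely many interleaved i.i.d. sequences. Only the means of the sums of squares are then needed, and they follow from (1.1). Grouping clusters of equal size is a familiar device, used for instance by Alonso-Revenga, Martín and Pardo (2017) for multinomial data. General laws of large numbers for clustered samples, such as that of Hansen and Lee (2019), are not needed.

## 2. Asymptotic optimality for a consistent $\hat a_n$

**Theorem 2.1.** *Let $\alpha$ and the sizes $k_i\ge1$ be arbitrary. If $\hat a_n\ge 0$ converges to $a$ in probability, then $\{H_{n+1}\}$ is a.o. at $\alpha$.*

**Proof.** The components are independent, so $\tilde F_{n+1}(t)$ is the conditional mean of $F_{n+1}(t)$ given all $n+1$ samples. Hence

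$$r_n=\int E[H_{n+1}(t)-\tilde F_{n+1}(t)]^2\,dw(t). \tag{2.1}$$

For $k\ge1$ and $v\in[0,1]$, the function $(b,u)\mapsto(bu+kv)/(b+k)$ on $[0,\infty)\times[0,1]$ has partial derivatives $k(u-v)/(b+k)^2$ and $b/(b+k)$. Both lie in $[-1,1]$, so

$$|H_{n+1}(t)-\tilde F_{n+1}(t)|\le|\hat a_n-a|+|\hat F_{0n}(t)-F_0(t)|. \tag{2.2}$$

The right side tends to $0$ in probability, since $\hat F_{0n}(t)$ averages $n$ independent $[0,1]$-valued variables of mean $F_0(t)$ and so has variance at most $1/n$. The left side is at most $1$. Bounded convergence, applied to the expectation and then to the integral in (2.1), gives $r_n\to0$. ∎

## 3. Strong consistency of the estimate of $\alpha(\mathbf R)$

Let $k_i\ge2$ and $n\ge2$. Sums over $i$ run from $1$ to $n$. Write $\bar X_i$ for the mean of the $i$-th sample, and put

$$S_i=\sum_{j=1}^{k_i}(X_{ij}-\bar X_i)^2,\qquad \frac1{m_n}=\frac1n\sum_i\frac1{k_i},$$

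$$W_n=\frac{\sum_iS_i}{\sum_i(k_i-1)},\qquad B_n=\frac1{n-1}\sum_i(\bar X_i-\bar X_{\cdot\cdot})^2.$$

The overall mean $\bar X_{\cdot\cdot}$ may be either $\sum_i\bar X_i/n$ or $\sum_ik_i\bar X_i/\sum_ik_i$. Jung's estimate is

$$\hat a_n=\frac{W_n}{B_n-W_n/m_n}\quad\text{if } B_n>W_n/m_n,\qquad \hat a_n=0\quad\text{otherwise}. \tag{3.1}$$

When $W_n>0$, the fraction equals $m_n/(\Phi_n-1)$, where $\Phi_n=m_nB_n/W_n$ is the $F$-ratio.

**Lemma 3.1.** *Suppose that $k_i\le K$ for all $i$. Let $Z_i=h_{k_i}(\underline X_i)$ be integrable, where each $h_k$ is a Borel function on $\mathbf R^k$. Then $\sum_iZ_i=\sum_iEZ_i+o(n)$ almost surely.*

**Proof.** For fixed $k$, the terms $Z_i-EZ_i$ with $k_i=k$ form a finite or infinite i.i.d. sequence of mean $0$. Their sum over $i\le n$ is almost surely $o(n)$, trivially in the first case and by the strong law in the second. Add over $k\le K$. ∎

**Theorem 3.2.** *Suppose that $2\le k_i\le K$ for all $i$ and that $F_0$ has variance $\sigma^2\in(0,\infty)$. Then the estimate (3.1) converges to $a$ almost surely.*

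**Proof.** A common shift of the data does not change (3.1), so we may assume that $F_0$ has mean $0$. Put $\tau=\sigma^2/(a+1)$. By (1.1) for a single observation, the conditional law of $X_{i2}$ given $X_{i1}$ is $(\alpha+\delta_{X_{i1}})/(a+1)$, which has mean $X_{i1}/(a+1)$. Thus $EX_{ij}X_{il}=\tau$ for $j\ne l$, while $EX_{ij}^2=\tau+a\tau$. Therefore

$$E\bar X_i^2=\tau+\frac{a\tau}{k_i},\qquad ES_i=k_i(\sigma^2-E\bar X_i^2)=(k_i-1)a\tau .$$

Lemma 3.1 for $\bar X_i$ and $k_i\bar X_i$ shows that both versions of $\bar X_{\cdot\cdot}$ tend to $0$ almost surely. Since $\sum_i(k_i-1)\ge n$ and $m_n\ge1$, the same lemma for $S_i$ and $\bar X_i^2$ gives, almost surely,

$$W_n=a\tau+o(1),\qquad B_n=\frac1{n-1}\sum_i\bar X_i^2+o(1)=\tau+\frac{a\tau}{m_n}+o(1).$$

So the numerator in (3.1) tends to $a\tau$ and the denominator tends to $\tau>0$. ∎

**Theorem 3.3.** *If $2\le k_i\le K$ for all $i$ and $\int x^2\,d\alpha<\infty$, then the rule (1.2) with the estimate (3.1) is a.o. at $\alpha$.*

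**Proof.** If $\sigma^2>0$, combine Theorems 2.1 and 3.2. If $\sigma^2=0$, all observations equal one constant almost surely, and $H_{n+1}=F_0=\tilde F_{n+1}$. ∎

**Remark 3.4.** The statement of Theorem 3.3 in Jung (1993) does not repeat the hypotheses of the lemmas from which it is deduced, but it cannot be read as unconditional. If $\sigma^2=0$, then (3.1) gives $\hat a_n=0$, and the law of the data does not depend on $a$.

Some restriction on the sizes is also necessary. Take $\alpha=\delta_0+\delta_1$ and $k_i=(i+1)!$. The variables $\theta_i=P_i(\{1\})$ are i.i.d. uniform on $[0,1]$, and $\bar X_i-\theta_i\to0$ almost surely because $\sum_{i\ge1}1/k_i<\infty$. Moreover $m_n\to\infty$ and $k_n/\sum_i(k_i-1)\to1$. Hence, almost surely, $W_n=\theta_n(1-\theta_n)+o(1)$ and $\liminf B_n\ge1/12$. It follows that $\hat a_n\le12\theta_n+o(1)$, so $\hat a_n$ does not converge in probability to $a=2$.
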